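# Ensemble Kalman–Bucy inversion without a warm start: global convergence and adaptive early stopping for non-linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman methods are typically applied to non-linear inverse problems, started from the prior, and stopped by inspecting the residual. We prove a global and adaptive minimax theorem for this procedure. It concerns the finite-particle, discrete-time ensemble Kalman–Bucy filter (EnKBF), applied directly to a mildly ill-posed non-linear forward map under white noise. Far from the truth, the only condition on the least squares landscape is the absence of spurious stationary points. The starting point is arbitrary. The initial spread and the relative step size must be small, but need not depend on the noise level $n^{-1/2}$. Stopped by a discrepancy rule, the filter attains the minimax rate after $O(\log n)$ iterations, without knowing the smoothness of the signal and with no logarithmic loss. The stopped ensemble contracts at the same rate, and its credible balls, enlarged by a constant, cover self-similar signals. We verify the assumptions for Schrödinger potentials of arbitrary size in dimension $d\le3$, where the ensemble mean is kept within a priori bounds, and for semilinear source problems, where no constraint is needed.

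## 1 Introduction

Ensemble Kalman inversion is attractive because it uses the forward model as a black box. Tienstra and Reich [22] observed that stopping the EnKBF early is an empirical Bayes choice of the scale of a Gaussian prior, and they analysed this choice for linear problems. They also ran the filter from the prior on a non-linear Schrödinger problem, with good results, and asked whether their theory extends to locally convex problems. A local theorem would leave the main feature of such an experiment unexplained, since the prior is in general nowhere near the truth. In this paper we prove a global one.

### 1.1 Problem Formulation

We observe
$$Y=\mathcal G(\theta^\dagger)+\delta\,\Xi,\qquad \delta=n^{-1/2},\tag{1}$$
where $\mathcal G$ is a non-linear map between real separable Hilbert spaces $H_1$ and $H_2$, and $\Xi$ is Gaussian white noise. The signal lies in a known closed convex set $\mathcal X\subset H_1$, which may be all of $H_1$.

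The prior covariance $C_0$ has an orthonormal eigenbasis $(e_i)$ with eigenvalues $\lambda_i\asymp i^{-2a}$, so that $a=\alpha+1/2$ in the notation of [22]. We fix an orthonormal basis $(\chi_i)$ of $H_2$. For real $x\ge1$, let $\Pi_x$ and $P_x$ be the projections onto the first $\lfloor x\rfloor$ vectors of these two bases. With $p$ the degree of ill-posedness, we take the dimension and ensemble size of [22],
$$D=\lceil n^{1/(2p+1)}\rceil,\qquad J=D+1,\qquad E_D=\Pi_DH_1 .$$

The particles are written as $\theta_k^{(j)}=m_k+\sigma z_k^{(j)}$, where $m_k$ is their mean and $\sigma\in(0,1]$ is the initial spread. We start from $m_0\in\mathcal X\cap E_D$ and
$$z_0^{(j)}=\sum_{i\le D}\sqrt{2\lambda_i}\,\cos\Big(\frac{\pi i(j-1/2)}{J}\Big)e_i,\qquad j=1,\dots,J.\tag{2}$$
By orthogonality of the discrete cosine basis, these vectors have mean zero and empirical covariance $\Pi_DC_0$.

Let $t_0=1$ and $t_{k+1}=t_k+\Delta_k\to\infty$, where $0<\Delta_k\le\eta t_k$ and $\eta\le1$. Write $\bar G_k=J^{-1}\sum_j\mathcal G(\theta_k^{(j)})$ and $g_k^{(j)}=(\mathcal G(\theta_k^{(j)})-\bar G_k)/\sigma$, and set
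$$\Sigma_k=\frac1J\sum_jz_k^{(j)}\otimes z_k^{(j)},\qquad \Gamma_k=\frac1J\sum_jz_k^{(j)}\otimes g_k^{(j)},\qquad S_k=\frac1J\sum_jg_k^{(j)}\otimes g_k^{(j)} .$$
With the gain $K_k=\Delta_k\Gamma_k(I+\Delta_kS_k)^{-1}$, the update is
$$z_{k+1}^{(j)}=z_k^{(j)}-\tfrac12K_kg_k^{(j)},\qquad \tilde m_{k+1}=m_k+K_k(Y-\bar G_k),\tag{3}$$
$$m_{k+1}=\operatorname*{argmin}_{m\in\mathcal X\cap E_D}q_k(m-\tilde m_{k+1}),\qquad q_k(h)^2=\langle h,(\Sigma_k-K_k\Gamma_k^*)^{-1}h\rangle.\tag{4}$$
If $\mathcal X=H_1$, then (4) does nothing and the iteration reads
$$\theta_{k+1}^{(j)}=\theta_k^{(j)}-\tfrac12K_k\big(\mathcal G(\theta_k^{(j)})+\bar G_k-2Y\big).$$
Up to a rescaling of the time step, this is the update in Algorithm 1 of [22].

The effective dimension at step $k$ is $N_k=t_k^{1/(2a+2p)}$. With $\ell_n=\lceil(\log n)^2\rceil$, we stop at
$$\hat k=\min\Big\{k:\ N_k\ge\ell_n,\ \ \|P_j(Y-\mathcal G(m_k))\|^2\le\frac{\kappa j}{n}\ \text{ for all integers }j\in[N_k,D]\Big\}.\tag{5}$$
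Thus the discrepancy test is applied at every truncation level above the current effective dimension. In the linear continuous-time theory, stopping after time $t$ yields the posterior for the prior covariance $(t/n)C_0$. Accordingly, we call
$$\hat\pi_n=\mathcal N\big(m_{\hat k},\ t_{\hat k}\Sigma_{\hat k}/n\big)$$
the stopped posterior. We ask whether $m_{\hat k}$ is adaptively optimal, and whether $\hat\pi_n$ reflects its error, when $m_0$ is far from $\theta^\dagger$.

### 1.2 Previous work on early stopping and non-linear inversion

Residual-based stopping under white noise was analysed for linear problems by Blanchard, Hoffmann and Reiß [3], and carried over to the EnKBF in [22]. The rate obtained in [22] belongs to the whitened parameter $C_0^{-1/2}\theta$, and the authors note that it is suboptimal for $\theta$. The work closest to our examples is that of Tienstra and Hastermann [21]. Following Koers, Szabó and van der Vaart [14], they apply the filter to an auxiliary linear problem and transform back with an inversion formula. The filter never evaluates the non-linear map in that approach.

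Linear ensemble Kalman inversion is studied in [19, 17], and Iglesias [11] proposed discrepancy stopping for non-linear problems. The non-linear results of Chada and Tong [4] and Weissmann [26] concern the minimisation of a fixed objective. They reach the global minimiser under convexity-type conditions and do not give statistical rates. The classical theory of iterative regularisation, beginning with [9], assumes a starting point close to the solution.

For the Schrödinger problem, the polynomial-time methods in [16, 25] use initialisers or estimators built from the form of the equation. Markov chains with a cold start can be exponentially slow in related models [2]. Giordano and Szabó [8] obtain adaptive rates, up to logarithms, for exact empirical and hierarchical Bayes posteriors. We know of no earlier proof that an ensemble Kalman method attains a minimax rate for a non-linear ill-posed problem from an arbitrary starting point.

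Several of our tools are borrowed.

- Testing the discrepancy at many truncation levels is due to Jahn [12, 13].
- Step (4) is the constrained Kalman update of [1], applied to the mean.
- The interpretation of an ensemble as a linear regression of $\mathcal G$ is standard, see [18].
- The Lyapunov function in Lemma 2.5 is that of the online Newton method [10], which was used for Kalman recursions in [24].
- The descent directions in Section 4 express hidden convexity in the sense of [6], and rest on the structure exploited in [14].

### 1.3 Main contributions and paper outline

Theorem 2.1 states that the stopped filter satisfies
$$\|m_{\hat k}-\theta^\dagger\|\lesssim n^{-\beta/(2\beta+2p+1)}$$
for signals of unknown smoothness $\beta<a$, with no restriction on the distance from $m_0$ to $\theta^\dagger$. The prior smoothness $a$ can be taken as large as desired, and $C_0$ need not commute with the linearised forward operator. Corollary 2.1 gives contraction and coverage. Theorem 4.1 applies these results to Schrödinger potentials in $H^b$ and gives the minimax rate $n^{-b/(2b+4+d)}$.

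The obstacle to a global result is that the ensemble collapses while it accumulates curvature information at wrong parameters. It might freeze before reaching the truth, or keep a lasting bias. We show that along every trajectory the precision grows only linearly in time (Lemma 2.3). Away from the truth the misfit then decreases at a rate of at least $c/(t\log t)$, which is just non-integrable (Lemma 2.4). The truth is therefore approached within a time independent of $n$ and $J$, and this transient costs only a constant in the final bound (Lemma 2.5).

Section 2 contains the general theory, Section 3 discusses tuning and cost, and Section 4 treats the examples. The standard results that we use are listed in the Appendix.

### 1.4 Further notation

The norms of $H_1$ and $H_2$ are both denoted by $\|\cdot\|$. For $h\in H_1$ and $y\in H_2$ we put
$$\|h\|_r^2=\sum_ii^{2r}\langle h,e_i\rangle^2,\qquad \|y\|_W^2=\sum_ii^{2p}\langle y,\chi_i\rangle^2,\qquad W=\{y:\|y\|_W<\infty\}.$$
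For $h\in E_D$ let $[h]_k^2=\langle h,\Sigma_k^{-1}h\rangle$, and let $q_k(\cdot,\cdot)$ be the inner product belonging to $q_k$. We also write
$$Z_k=\max_j\|z_k^{(j)}\|,\qquad w_k=\mathcal G(m_k)-\mathcal G(\theta^\dagger),\qquad \bar w_k=\bar G_k-\mathcal G(\theta^\dagger).$$

A constant is *structural*, and denoted by $C$, if it depends only on the numbers $a,p,L,r_0$ below. Constants $C_\Theta$ may also depend on $\mathcal X$, the signal class and $\kappa$. Both kinds may change from line to line. Neither depends on $n$, $k$, $\sigma$ or the step sizes.

## 2 Theoretical results on global adaptive estimation

### 2.1 Structural Assumptions

**Assumption 2.1.** There are numbers $p>1/2$, $a>p+1$, $L\ge1$, $r_0>0$ and a norm $\|\cdot\|_*$ on $H_1$ with the following properties.

1. We have $L^{-1}\le i^{2a}\lambda_i\le L$, and for all $h$ and all $x\ge1$,
$$\|h\|_*\le L\|h\|_{-p},\qquad \|h\|\le L\big(x^p\|h\|_*+x^{-a}\|h\|_a\big).\tag{6}$$
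2. The set $\bigcup_D(\mathcal X\cap E_D)$ is dense in $\mathcal X$, and $\mathcal G$ maps $\mathcal U=\{\theta+h:\theta\in\mathcal X,\ \|h\|\le r_0\}$ continuously into $W$.
3. For each $\theta\in\mathcal X$ there is a linear map $\mathcal G'(\theta)$ such that
$$L^{-1}\|h\|_*\le\|\mathcal G'(\theta)h\|\le L\|h\|_*,\qquad\|\mathcal G'(\theta)h\|_W\le L\|h\|,\tag{7}$$
$$\|\mathcal G(\theta+h)-\mathcal G(\theta)-\mathcal G'(\theta)h\|_W\le L\|h\|^2\quad\text{whenever }\theta+h\in\mathcal U.\tag{8}$$

The constant $L$ may be arbitrarily large. Subdividing the segment between $\theta,\theta'\in\mathcal X$ gives
$$\|\mathcal G(\theta)-\mathcal G(\theta')\|\le L\|\theta-\theta'\|_*,\qquad\|\mathcal G(\theta)-\mathcal G(\theta')\|_W\le L\|\theta-\theta'\|.\tag{9}$$

For $0<\beta<a$ and $R\ge1$ we consider
$$S^\beta(R)=\big\{\theta:\ \|\theta\|\le R,\ \ \|\theta-\Pi_x\theta\|\le Rx^{-\beta}\text{ for all }x\ge1\big\},$$
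which contains the Sobolev ball $\{\|\theta\|_\beta\le R\}$. By (6) and summation over dyadic blocks, its elements satisfy
$$\|\theta-\Pi_x\theta\|_*\le C_\Theta x^{-\beta-p},\qquad\|\Pi_x\theta\|_a\le C_\Theta x^{a-\beta}.\tag{10}$$
We put $N_*=n^{1/(2\beta+2p+1)}$ and $\epsilon_n=N_*^{-\beta}=\delta N_*^{p+1/2}$.

**Definition 2.1.** A class $\Theta\subset\mathcal X\cap S^\beta(R)$ is *admissible* if the following conditions hold uniformly over $\theta^\dagger\in\Theta$ and $\theta\in\mathcal X$, where $w=\mathcal G(\theta)-\mathcal G(\theta^\dagger)$.

1. There is $x_0$ such that $\Pi_x\theta^\dagger\in\mathcal X$ for $x\ge x_0$.
2. There is $\rho\in(0,1]$ such that
$$\|\mathcal G'(\theta)(\theta-\theta^\dagger)-w\|\le\tfrac14\|w\|\quad\text{whenever }\|w\|\le\rho.\tag{11}$$
3. For all $0<\zeta<\Lambda$ there is $c\in(0,1]$ such that, whenever $\zeta\le\|w\|\le\Lambda$, some $v\in\mathcal X$ with $\|v\|\le1/c$ satisfies
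$$\langle w,\mathcal G'(\theta)(v-\theta)\rangle\le-c.\tag{12}$$

**Remark 2.1.** Condition 2 is the tangential cone condition of [9], required only where the misfit is already small. If $\mathcal X$ and $\Theta$ are compact and $\mathcal G'$ is continuous, condition 3 says exactly that every first-order stationary point of $\theta\mapsto\|w\|^2$ on $\mathcal X$ has $w=0$. The direction $v-\theta$ need not point towards $\theta^\dagger$. For linear $\mathcal G$ both conditions are automatic.

### 2.2 Theoretical Results

Assumption 2.1 is in force throughout. Since $p>1/2$, the series $\langle\Xi,y\rangle=\sum_i\langle\Xi,\chi_i\rangle\langle y,\chi_i\rangle$ almost surely converges for all $y\in W$ simultaneously. The update uses $Y$ only through such pairings. All our arguments are deterministic on the event
$$\Omega_n=\{\|P_j\Xi\|^2\le2j\ \text{ for all integers }j\ge\ell_n\}.$$

**Lemma 2.1.** *We have $\mathbb P(\Omega_n)\ge1-8e^{-\ell_n/7}$. On $\Omega_n$, for all $x\ge1$ and $y\in W$,*
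$$|\langle\Xi,y\rangle|\le C\sqrt{x\vee\ell_n}\,\big(\|y\|+x^{-p}\|y\|_W\big).$$

*Proof.* Chernoff's bound gives $\mathbb P(\|P_j\Xi\|^2>2j)\le(2/e)^{j/2}\le e^{-j/7}$, and we sum over $j\ge\ell_n$. For the second claim we may assume $x\ge\ell_n$. The coordinates up to $x$ contribute at most $\sqrt{2x}\,\|y\|$. Those in $(2^ix,2^{i+1}x]$ contribute at most $2(2^ix)^{1/2-p}\|y\|_W$, which is summable over $i\ge0$. ∎

With $J=D+1$ particles, the non-linear filter has an exact linear description.

**Lemma 2.2.** *Suppose that $\Sigma_k$ is invertible on $E_D$ and $\sigma Z_k\le r_0$. Then there is a unique linear map $A_k:E_D\to W$ with $A_kz_k^{(j)}=g_k^{(j)}$ for all $j$. Put*
$$\mathcal E_k=A_k-\mathcal G'(m_k),\qquad\omega_k=2L\sigma Z_k^2,\qquad\Psi_k=I-\tfrac12K_kA_k .$$
*The following hold for $h\in E_D$.*

*(a) $\|\bar G_k-\mathcal G(m_k)\|_W\le\omega_k$, $\ \|\mathcal E_kz_k^{(j)}\|_W\le\omega_k$, and $\|\mathcal E_kh\|_W\le\omega_k[h]_k$.*

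*(b) $q_k(h)^2=[h]_k^2+\Delta_k\|A_kh\|^2$ and $q_k(K_ky,h)=\Delta_k\langle y,A_kh\rangle$.*

*(c) $\Sigma_{k+1}$ is invertible, $[\Psi_kh]_{k+1}=[h]_k$, and $[h]_k\le[h]_{k+1}\le q_k(h)$.*

*(d) If $\Delta_k\|A_kh\|^2\le2[h]_k^2$ for all $h$, then $[h]_{k+1}^2\ge[h]_k^2+\frac12\Delta_k\|A_kh\|^2$.*

*Proof.* We omit the index $k$. The $D+1$ vectors $z^{(j)}$ span $E_D$, so their only linear relation is $\sum_jz^{(j)}=0$. The $g^{(j)}$ satisfy it too, and this defines $A$.

By (8), the remainders $r_j=\mathcal G(m+\sigma z^{(j)})-\mathcal G(m)-\sigma\mathcal G'(m)z^{(j)}$ have $W$-norm at most $L\sigma^2Z^2$. Their mean is $\bar r=\bar G-\mathcal G(m)$, and $\mathcal Ez^{(j)}=(r_j-\bar r)/\sigma$. Moreover $h=J^{-1}\sum_jc_jz^{(j)}$ with $c_j=\langle z^{(j)},\Sigma^{-1}h\rangle$, and $J^{-1}\sum_jc_j^2=[h]^2$. The Cauchy–Schwarz inequality completes (a).

Since $\Gamma=\Sigma A^*$ and $S=A\Sigma A^*$, the Woodbury identity gives $\Sigma-K\Gamma^*=(\Sigma^{-1}+\Delta A^*A)^{-1}$ and $K=\Delta(\Sigma^{-1}+\Delta A^*A)^{-1}A^*$. This is (b).

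Let $B=\Delta\Sigma^{1/2}A^*A\Sigma^{1/2}$. Then $\Psi=\Sigma^{1/2}(I+B/2)(I+B)^{-1}\Sigma^{-1/2}$ is invertible and $\Sigma_{k+1}=\Psi\Sigma\Psi^*$. Hence $[\Psi h]_{k+1}=[h]_k$ and
$$\Sigma_{k+1}^{-1}=\Sigma^{-1/2}\phi(B)\Sigma^{-1/2},\qquad\phi(x)=\Big(\frac{1+x}{1+x/2}\Big)^2 .$$
Finally, $1\le\phi(x)\le1+x$ for $x\ge0$, and $\phi(x)\ge1+x/2$ for $0\le x\le2$. This proves (c) and (d). ∎

The next lemma shows that the ensemble has the shape predicted by the linear theory, wherever its mean has been.

**Lemma 2.3.** *Let $\gamma=(a-p-1)/(2a+2p)>0$. If $\sigma$ and $\eta$ are below a structural threshold, then the iteration is defined for all $k$, whatever the data. For $h\in E_D$,*
$$C^{-1}[h]_k^2\le\|h\|_a^2+t_k\|h\|_*^2\le C[h]_k^2,\qquad\|h\|\le CN_k^{-a}[h]_k,\tag{13}$$
$$\|A_kh\|\le Ct_k^{-1/2}[h]_k,\qquad Z_k\le CN_k^{1/2-a},\tag{14}$$
$$\sigma Z_k\le r_0,\qquad\omega_k\le t_k^{-1/2-\gamma},\qquad\Delta_k\|A_kh\|^2\le2[h]_k^2.\tag{15}$$

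*Proof.* As $\Delta_l\le t_l$, comparison with integrals gives
$$\sum_l\Delta_lt_l^{-1-\gamma}\le C,\qquad\sum_{l<k}\Delta_lt_l^{-1/2}\le Ct_k^{1/2},\qquad\sum_{l<k}\Delta_lt_l^{-1}\le2\log t_k.\tag{16}$$
We assume (15) for all $l<k$ and prove all the claims at $k$. No constant $C$ appears in (15), so the constants do not grow during the induction. Note that $\sum_{l<k}\Delta_l\omega_l^2\le C$.

*The precision.* Lemma 2.2 and (7) give
$$[h]_{l+1}^2\le(1+2\Delta_l\omega_l^2)[h]_l^2+C\Delta_l\|h\|_*^2 .$$
Since $[h]_0\asymp\|h\|_a$, iteration gives the first inequality in (13). Conversely, Lemma 2.2(d) gives $\sum_{l<k}\Delta_l\|A_lh\|^2\le2[h]_k^2$, and we have $\|h\|_*\le L(\|A_lh\|+\omega_l[h]_k)$ for $l<k$. Squaring, multiplying by $\Delta_l$ and summing yields $(t_k-1)\|h\|_*^2\le C[h]_k^2$. Together with $\|h\|_a+\|h\|_*\le C[h]_0\le C[h]_k$, this is the second inequality. The third follows from (6) with $x=N_k$.

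The same argument gives (13) at each $l<k$. For those $l$ we therefore have $\|A_lh\|\le L\|h\|_*+\omega_l[h]_l\le Ct_l^{-1/2}[h]_l$. Taking $h=K_ly$ in Lemma 2.2(b) then shows
$$[K_ly]_{l+1}\le q_l(K_ly)\le C\Delta_lt_l^{-1/2}\|y\|,\qquad y\in H_2.$$

*The particles.* Fix $j$. We split off the high frequencies of the initial particle by setting $b=(I-\Pi_{N_k})z_0^{(j)}$ and $v_l=z_l^{(j)}-b$. By (2) and (6),
$$[v_0]_0^2\le2N_k,\qquad\|b\|^2\le CN_k^{1-2a},\qquad\|b\|_*^2\le CN_k/t_k .$$
We have $v_{l+1}=\Psi_lv_l-\frac12K_lA_lb$ and $A_lb=\mathcal G'(m_l)b+\mathcal E_lz_l^{(j)}-\mathcal E_lv_l$. Hence $\|A_lb\|\le L\|b\|_*+\omega_l(1+[v_l]_l)$. The isometry in Lemma 2.2(c) now gives
$$1+[v_{l+1}]_{l+1}\le\big(1+C\Delta_lt_l^{-1-\gamma}\big)\big(1+[v_l]_l\big)+C\Delta_lt_l^{-1/2}\|b\|_* .$$
By (16) we obtain $[v_k]_k\le CN_k^{1/2}$. Then (13) gives $\|z_k^{(j)}\|\le\|b\|+\|v_k\|\le CN_k^{1/2-a}$.

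It follows that $\sigma Z_k\le C\sigma$ and $\omega_k\le C\sigma N_k^{1-2a}=C\sigma t_k^{-1/2-\gamma}$. For small $\sigma$ this proves the first two claims in (15), and hence the bound on $A_k$ in (14). The last claim in (15) follows for small $\eta$, because $\Delta_k\le\eta t_k$. ∎

From now on $\Theta$ is admissible, $\theta^\dagger\in\Theta$, $\|m_0\|_a\le R$, and we work on $\Omega_n$. We first show that the filter cannot freeze away from the truth.

**Lemma 2.4.** *There are $T_0$ and $C_\Theta$ with the following property. For every $T_1\ge2T_0$, if $\sigma$, $\eta$ and $1/n$ are small enough in terms of $T_1$ and $\Theta$, then*
$$[m_k-m_0]_k^2\le C_\Theta t_k\log t_k\quad\text{for }t_k\le T_1,\qquad\|w_k\|\le\rho\quad\text{for }T_0\le t_k\le T_1 .$$

*Proof.* No constant in this proof depends on $T_1$. Put $F_k=\frac12\|w_k\|^2$. By (9) there is $\Lambda>1$, depending only on $L$ and $R$, with $F_0+1\le\Lambda^2/2$. By Lemma 2.2(b), the increment $h_k=m_{k+1}-m_k$ minimises
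$$\Phi_k(h)=\frac{q_k(h)^2}{2\Delta_k}-\langle Y-\bar G_k,A_kh\rangle$$
over $(\mathcal X\cap E_D)-m_k$. In particular $\Phi_k(h_k)\le0$.

*Energy inequality.* Suppose that $t_k\le T_1$ and $\|w_k\|\le\Lambda$. We have $\omega_k\le C\sigma$ and $\|A_kh\|_W\le C[h]_k$. Lemma 2.2(a) and Lemma 2.1 with $x=1$ therefore give
$$\big|\langle Y-\bar G_k,A_kh\rangle+\langle w_k,\mathcal G'(m_k)h\rangle\big|\le\xi[h]_k,\qquad\xi=C_\Theta\big(\sigma+\delta\sqrt{\ell_n}\big).\tag{17}$$
By (8) and (9),
$$F_{k+1}-F_k=\langle w_k,w_{k+1}-w_k\rangle+\tfrac12\|w_{k+1}-w_k\|^2\le\langle w_k,\mathcal G'(m_k)h_k\rangle+C_\Theta[h_k]_k^2 .$$
Choose $\eta$ so that $C_\Theta\Delta_k\le C_\Theta\eta T_1\le1/8$. Using (17) and $\xi x\le x^2/(8\Delta_k)+2\xi^2\Delta_k$, we obtain
$$F_{k+1}-F_k\le\Phi_k(h_k)-\frac{[h_k]_k^2}{4\Delta_k}+2\xi^2\Delta_k.\tag{18}$$

Make $\xi$ so small that $4\xi^2T_1\le\rho^2/4$. The last terms in (18) then add up to at most $\rho^2/4$. By induction, for all $t_k\le T_1$,
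$$F_k+\sum_{l<k}\frac{[h_l]_l^2}{4\Delta_l}\le F_0+1,\qquad\text{and so}\qquad\|w_k\|\le\Lambda .$$
By (13) we have $[h_l]_k\le C(t_k/t_l)^{1/2}[h_l]_l$ for $l<k$. Hence, by the Cauchy–Schwarz inequality and (16),
$$[m_k-m_0]_k^2\le Ct_k\sum_{l<k}\frac{\Delta_l}{t_l}\sum_{l<k}\frac{[h_l]_l^2}{\Delta_l}\le C_\Theta t_k\log t_k .$$

*Descent.* Take $c$ from (12) with $\zeta=\rho/2$. By (6), bounded subsets of $H_1$ are totally bounded for $\|\cdot\|_*$. By density, the set $\{v\in\mathcal X:\|v\|\le1/c\}$ therefore has a finite $c/(2L\Lambda)$-net $\mathcal V$ in this norm with $\mathcal V\subset\mathcal X\cap E_{D_0}$ for some $D_0$. Let $n$ be so large that $D\ge D_0$.

Suppose that $t_k\le T_1$ and $\|w_k\|\ge\rho/2$. By (12) and (7), there is $v\in\mathcal V$ such that $h=v-m_k$ satisfies $\langle w_k,\mathcal G'(m_k)h\rangle\le-c/2$. Since $\mathcal V$ is a fixed finite set, (13) gives $[v-m_0]_k^2\le C_\Theta t_k$. Consequently,
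$$q_k(h)^2\le3[h]_k^2\le C_\Theta t_k\log(et_k).$$
After decreasing $\xi$ again, we have $\xi[h]_k\le c/4$. For $\mu\in[0,1]$ the increment $\mu h$ is feasible, so (17) gives
$$\Phi_k(h_k)\le\min_{0\le\mu\le1}\Big(\frac{C_\Theta\,\mu^2\,t_k\log(et_k)}{\Delta_k}-\frac{c\mu}4\Big)\le-\frac{\Delta_k}{C_\Theta\,t_k\log(et_k)}.$$

If $\|w_k\|\ge\rho/2$ held for all $t_k<T_0$, summing (18) would give
$$0\le F_0+1-\frac1{C_\Theta}\int_1^{T_0}\frac{dt}{t\log(et)}\le\frac{\Lambda^2}2-\frac{\log\log(eT_0)}{C_\Theta}.$$
We fix $T_0\ge x_0^{2a+2p}$ so large that this is impossible. Then $F_l<\rho^2/8$ for some $t_l<T_0$. By (18), $F_k\le\rho^2/8+\rho^2/4<\rho^2/2$ for all later $k$ with $t_k\le T_1$. ∎

Let $k_0$ be the first index with $t_{k_0}\ge T_0$, so that $t_{k_0}\le2T_0$. From this index on, the filter obeys the bias and variance bounds of a linear problem.

**Lemma 2.5.** *Let $\sigma$, $\eta$ and $1/n$ be small enough in terms of $\Theta$. Put $\nu_k^2=\delta^2(N_k\vee\ell_n)$. For all $k\ge k_0$ with $N_k\le D$ we have $\|w_k\|\le\rho$ and*
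$$t_k^{-1}\,[m_k-\Pi_{N_k}\theta^\dagger]_k^2+\|w_k\|^2\le C_\Theta N_k^{-2\beta-2p}+C\nu_k^2.\tag{19}$$

*Proof.* We use Lemma 2.4 with a value of $T_1$ chosen at the end. Fix $k$ and assume inductively that $\|w_l\|\le\rho$ for $k_0\le l<k$. Since $x_0\le N_k\le D$, the point $v=\Pi_{N_k}\theta^\dagger$ lies in $\mathcal X\cap E_D$. Put
$$x_l=m_l-v,\qquad V_l=[x_l]_l^2,\qquad y_l=Y-\bar G_l=\delta\Xi-\bar w_l .$$

The projection (4) does not increase the $q_l$-distance to $v$. By Lemma 2.2(b) and (c), for $k_0\le l<k$,
$$V_{l+1}\le q_l(x_l+K_ly_l)^2=V_l+\Delta_l\Big(\|A_lx_l-\bar w_l\|^2-\|\bar w_l\|^2+2\delta\langle\Xi,A_lx_l\rangle\Big)+q_l(K_ly_l)^2.\tag{20}$$
We bound the terms on the right in turn.

*Non-linearity.* We decompose
$$A_lx_l-\bar w_l=\big(\mathcal G'(m_l)(m_l-\theta^\dagger)-w_l\big)+\mathcal G'(m_l)(\theta^\dagger-v)+\mathcal E_lx_l+(w_l-\bar w_l).$$
By (11) and Lemma 2.2(a),
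$$\|A_lx_l-\bar w_l\|\le\tfrac14\|\bar w_l\|+b_l,\qquad b_l=L\|\theta^\dagger-v\|_*+\omega_l\big(2+V_l^{1/2}\big).\tag{21}$$

*Noise.* For $h\in E_D$, (6), (7) and Lemma 2.2(a) give
$$N_k^{-p}\|A_lh\|_W\le C\big(\|h\|_*+t_k^{-1/2}\|h\|_a\big)+\omega_l[h]_l\le C\big(\|A_lh\|+(t_k^{-1/2}+\omega_l)[h]_l\big).$$
Lemma 2.1 with $x=N_k$ then yields
$$\delta|\langle\Xi,A_lh\rangle|\le C\nu_k\big(\|A_lh\|+(t_k^{-1/2}+\omega_l)[h]_l\big).\tag{22}$$
This bound is pathwise, so the dependence of $A_l$ on $\Xi$ is harmless. With (21) and Young's inequality it implies
$$2\delta|\langle\Xi,A_lx_l\rangle|\le\tfrac14\|\bar w_l\|^2+b_l^2+V_l/t_k+C\nu_k^2 .$$

*Time discretisation.* By (14), (15) and (22), $|\langle y_l,A_lh\rangle|\le Ct_l^{-1/2}(\|\bar w_l\|+\nu_k)[h]_l$. Taking $h=K_ly_l$ in Lemma 2.2(b) gives
$$q_l(K_ly_l)^2\le C\eta\Delta_l\big(\|\bar w_l\|^2+\nu_k^2\big).$$

*Summation.* Insert these bounds into (20). The coefficient of $\Delta_l\|\bar w_l\|^2$ is at most $\frac18-1+\frac14+C\eta$, which is negative for small $\eta$. Hence
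$$1+V_{l+1}\le\Big(1+C\Delta_l\omega_l^2+\frac{\Delta_l}{t_k}\Big)(1+V_l)+C\Delta_l\big(\|\theta^\dagger-v\|_*^2+\nu_k^2\big).$$
By (15) and (16), the product of the first factors over $l<k$ is bounded by a structural constant. Therefore
$$V_k\le C\big(1+V_{k_0}+t_k\|\theta^\dagger-v\|_*^2+t_k\nu_k^2\big).$$
Lemma 2.4, (13) and (10) give
$$1+V_{k_0}\le C_\Theta(1+\|v\|_a^2)\le C_\Theta N_k^{2a-2\beta}=C_\Theta t_kN_k^{-2\beta-2p}.$$
With (10), this bounds the first term in (19). The second term is bounded using $\|w_k\|\le L(\|x_k\|_*+\|v-\theta^\dagger\|_*)$ and (13).

The constants in (19) do not depend on $T_1$. We can thus choose $T_1\ge2T_0$ so that $C_\Theta N_k^{-2\beta-2p}\le\rho^2/2$ whenever $t_k>T_1$. For large $n$ we also have $C\nu_k^2\le CD/n\le\rho^2/2$. Then $\|w_k\|\le\rho$ follows from Lemma 2.4 if $t_k\le T_1$, and from (19) otherwise. This closes the induction. ∎

We can now prove the main result.

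**Theorem 2.1.** *Let Assumption 2.1 hold. There is a structural constant $\kappa_0$ such that, for every $\kappa\ge\kappa_0$ and every admissible class $\Theta\subset S^\beta(R)$ with $0<\beta<a$, there are $\sigma_0,\eta_0>0$ and $n_0$ with the following property.*

*Let $\sigma\le\sigma_0$, $\eta\le\eta_0$ and $n\ge n_0$. With probability at least $1-8e^{-(\log n)^2/7}$, simultaneously for all $\theta^\dagger\in\Theta$ and all $m_0\in\mathcal X\cap E_D$ with $\|m_0\|_a\le R$,*
$$\|m_{\hat k}-\theta^\dagger\|\le C_\Theta\,n^{-\beta/(2\beta+2p+1)},\qquad N_{\hat k}\le C_\Theta N_* .$$
*If $\Delta_k=\eta t_k$, then moreover $\hat k\le C_\Theta\,\eta^{-1}\log n$.*

The radius $R$ can always be increased, so the theorem places no restriction on the distance between $m_0$ and $\theta^\dagger$.

*Proof.* We work on $\Omega_n$ and use that $\ell_n=o(N_*)$ and $N_*=o(D)$.

*The rule stops in time.* Let $k_*$ be the first index with $N_{k_*}\ge B_1N_*$. We choose $B_1\ge1$, depending on $\Theta$, so that the first term on the right of (19) is at most $\delta^2N_{k_*}$ at $k=k_*$. For large $n$ we have $\ell_n\le N_{k_*}\le2B_1N_*\le D$. Hence $\|w_{k_*}\|^2\le C\delta^2N_{k_*}$ with a structural constant. For $j\ge N_{k_*}$,
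$$\|P_j(Y-\mathcal G(m_{k_*}))\|^2\le2\delta^2\|P_j\Xi\|^2+2\|w_{k_*}\|^2\le(4+2C)\,j/n .$$
With $\kappa_0=4+2C$ we get $\hat k\le k_*$. This proves the claims on $N_{\hat k}$ and $\hat k$.

*The error at stopping.* Write $k=\hat k$. Since $N_k\ge\ell_n$, we have $k\ge k_0$ for large $n$. Since $N_k\le2B_1N_*$, we have $\nu_k^2\le C_\Theta N_k^{-2\beta-2p}$. So (19), (13) and (10) give
$$\|m_{\hat k}\|_a\le C_\Theta N_{\hat k}^{a-\beta}\le C_\Theta N_*^{a-\beta}.\tag{23}$$
As $\|w_k\|\le\rho$, (7) and (11) give $\|m_k-\theta^\dagger\|_*\le C\|w_k\|$. Apply (6) with $x=N_*$ to $m_k-\Pi_{N_*}\theta^\dagger$, and use (10) and (23). This gives
$$\|m_k-\theta^\dagger\|\le CN_*^p\|w_k\|+C_\Theta\epsilon_n .$$
For every integer $j\in[N_k,D]$, the stopping rule and (9) give
$$\|w_k\|\le\|P_jw_k\|+j^{-p}\|w_k\|_W\le(\sqrt\kappa+\sqrt2)\,\delta\sqrt j+Lj^{-p}\|m_k-\theta^\dagger\| .$$
Take $j=\lceil B_2N_*\rceil$, where $B_2\ge2B_1$ and $CLB_2^{-p}\le1/2$. The last term can then be absorbed, leaving
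$$\|m_k-\theta^\dagger\|\le C_\Theta\big(\delta N_*^{p+1/2}+\epsilon_n\big)\le C_\Theta\epsilon_n.\qquad∎$$

We turn to uncertainty quantification. For $c\in(0,1)$, let $\hat r_c$ be the radius of the ball around $m_{\hat k}$ with $\hat\pi_n$-mass $1-c$. Credible sets that adapt over a wide range of smoothness cannot cover all signals uniformly, see [20]. We call $\theta^\dagger\in S^\beta(R)$ *self-similar* if $\|\theta^\dagger-\Pi_x\theta^\dagger\|\ge R^{-1}x^{-\beta}$ for all $x\ge R$. Signals whose coefficients decay like a power, as in the coverage result of [22], are of this kind.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, on $\Omega_n$ and for every $M_n>0$,*
$$\hat\pi_n\big(\theta:\|\theta-\theta^\dagger\|\ge M_n\epsilon_n\big)\le C_\Theta M_n^{-2},\qquad\hat r_c\le C_\Theta c^{-1/2}\epsilon_n .$$
*If $\theta^\dagger$ is self-similar, then also*
$$\|m_{\hat k}-\theta^\dagger\|\le C_\Theta(1-c)^{-1}\,\hat r_c .$$
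*Thus the credible ball, enlarged by a constant, has optimal size and its coverage tends to one uniformly over the self-similar signals in $\Theta$.*

*Proof.* Let $k=\hat k$ and $\tau=t_k\operatorname{tr}(\Sigma_k)/n$. By (14),
$$\tau\le t_kZ_k^2/n\le C\delta^2N_k^{2p+1}\le C_\Theta\epsilon_n^2 .$$
Markov's inequality and Theorem 2.1 give the first two claims.

For self-similar $\theta^\dagger$ and $x\ge R$, (23) gives
$$R^{-1}x^{-\beta}\le\|m_k-\theta^\dagger\|+x^{-a}\|m_k\|_a\le C_\Theta N_*^{-\beta}+C_\Theta x^{-a}N_k^{a-\beta}.$$
Choose $x$ to be a small fixed multiple of $N_*$, so that the first term on the right is at most half of the left side. Since $\beta<a$, we find $N_k\ge N_*/C_\Theta$.

By (13) and (6), $\langle e_i,\Sigma_ke_i\rangle\ge[e_i]_k^{-2}\ge N_k^{-2a}/C$ for $N_k/2\le i\le N_k$. Therefore $\tau\ge\delta^2N_k^{2p+1}/C\ge\epsilon_n^2/C_\Theta$.

Finally, let $X$ be centred Gaussian with covariance eigenvalues $\mu_i$ summing to $\tau$. Then
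$$\mathbb P(\|X\|\le r)\le\sqrt e\;\mathbb E\,e^{-\|X\|^2/(2r^2)}=\sqrt e\,\prod_i(1+\mu_i/r^2)^{-1/2}\le r\sqrt{e/\tau}.$$
Hence $\hat r_c\ge(1-c)\sqrt{\tau/e}\ge(1-c)\epsilon_n/C_\Theta$, and Theorem 2.1 gives the last claim. ∎

## 3 Algorithmic details

One iteration consists of the following steps.

1. Evaluate $\mathcal G$ at the $J$ particles and at their mean. These evaluations can run in parallel.
2. If the test in (5) is passed, return the rescaled particles $m_k+(t_k/n)^{1/2}z_k^{(j)}$. Their mean and covariance are those of $\hat\pi_n$.
3. Otherwise apply (3) and (4).

Step (4) is a convex problem in $D$ variables and does not evaluate $\mathcal G$. The method uses no derivatives, adjoints, covariance inflation or restarts.

With $\Delta_k=\eta t_k$ and fixed $\eta$, it needs $O(n^{1/(2p+1)}\log n)$ forward evaluations in total. The bounds are uniform as the steps tend to zero, so they also cover arbitrarily fine discretisations of the continuous-time filter.

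The threshold $\kappa_0$ does not depend on the signal class, but $\sigma_0$ and $\eta_0$ do. The choice $\sigma=\eta=1/\log n$ removes this dependence. It gives a single algorithm that satisfies Theorem 2.1 for every admissible class once $n$ is large, and that stops after $O(\log^2n)$ iterations.

## 4 Non-Linear Examples

Let $\mathcal O\subset\mathbb R^d$, $d\le3$, be a bounded smooth domain, and let $H_1=H_2=L^2(\mathcal O)$. Let the prior have Cameron–Martin space $H^s(\mathcal O)$ for an integer $s>d+2$, as a suitable Matérn prior does. Let $(\chi_i)$ be the eigenfunctions of the Dirichlet Laplacian. By A.1 and A.2,
$$a=s/d,\qquad p=2/d,\qquad W=H^2\cap H_0^1,\qquad\|h\|_r\asymp\|h\|_{H^{rd}}\quad(0\le r\le a).$$
In particular, $p>1/2$ and $a>p+1$.

Write $\mathcal L_V=-\frac12\Delta+V$ with domain $W$, and put $\|h\|_*=\|\mathcal L_0^{-1}h\|$. This is equivalent to the dual norm of $W$. Since $W\subset H^2\subset L^\infty$,
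$$\|h\|_*\lesssim\|h\|_{-p},\qquad\|h\|_*\lesssim\|h\|_{L^1}.\tag{24}$$
For $y=\mathcal L_0^{-1}h$, interpolation and elliptic regularity give
$$\|h\|\lesssim\|y\|_{H^2}\lesssim x^{2/d}\|y\|+x^{-s/d}\|y\|_{H^{s+2}}\lesssim x^p\|h\|_*+x^{-a}\|h\|_a .$$
So (6) holds.

For $0\le V\le M$ the operator $\mathcal L_V^{-1}$ is uniformly bounded on $L^2$. We also have $\mathcal L_V^{-1}=(I-\mathcal L_V^{-1}V)\mathcal L_0^{-1}$ and $\mathcal L_0^{-1}=(I+\mathcal L_0^{-1}V)\mathcal L_V^{-1}$. Hence, with constants depending on $M$,
$$\|\mathcal L_V^{-1}h\|\asymp\|h\|_*,\qquad\|\mathcal L_V^{-1}h\|_W\lesssim\|h\|.\tag{25}$$

### 4.1 The Schrödinger Equation

Fix a smooth function $g>0$ on $\partial\mathcal O$ and let $u_f$ solve
$$\tfrac12\Delta u-fu=0\ \text{ in }\mathcal O,\qquad u=g\ \text{ on }\partial\mathcal O .$$
We take $\mathcal G(f)=u_f-u_0$. Subtracting the known harmonic function $u_0$ from both the model and the data does not change the algorithm. For an arbitrary $M>0$ let
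$$\mathcal X=\{f\in H^1:\ 0\le f\le M,\ \|\nabla f\|\le M_1\},$$
$$\Theta=\{f\in S^{b/d}(R):\ R^{-1}\le f\le M-R^{-1},\ \|\nabla f\|\le M\}.$$
The set $S^{b/d}(R)$ contains any given ball of $H^b(\mathcal O)$ once $R$ is large.

**Theorem 4.1.** *Let $M_1$ be large enough in terms of $M$, $g$ and $\mathcal O$. Then Assumption 2.1 holds, and $\Theta$ is admissible for all $\max(1,d/2)<b<s$ and all $R$. In particular, under the tuning of Theorem 2.1, the filter started from $m_0=0$, or from any $m_0\in\mathcal X\cap E_D$ with $\|m_0\|_a\le R$, satisfies*
$$\sup_{f^\dagger\in\Theta}\mathbb E\|m_{\hat k}-f^\dagger\|_{L^2}^2\lesssim n^{-2b/(2b+4+d)},$$
*and Corollary 2.1 applies.*

*Proof.* *Forward estimates.* Multiplication by $h\in L^2$ maps $W$ to $L^2$ with norm $\lesssim\|h\|$. By (25) and a Neumann series, $\mathcal L_f^{-1}:L^2\to W$ is therefore uniformly bounded and continuous in $f\in\mathcal U$ when $r_0$ is small. So $u_f=u_0-\mathcal L_f^{-1}(fu_0)$ is uniformly bounded in $H^2$ on $\mathcal U$.

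For $f\in\mathcal X$, the maximum principle gives $0<\min u_M\le u_f\le\max g$, where $u_M$ is the solution for the constant potential $M$. Hence $1/u_f$ is also uniformly bounded in the algebra $H^2$. Multiplication by $u_f$ is thus an isomorphism of $W$, and by duality $\|hu_f\|_*\asymp\|h\|_*$. None of these bounds involves $M_1$.

For $f\in\mathcal X$ and $f'\in\mathcal U$, subtracting the two equations gives
$$u_{f'}-u_f=-\mathcal L_f^{-1}\big((f'-f)u_{f'}\big).\tag{26}$$
Set $\mathcal G'(f)h=-\mathcal L_f^{-1}(hu_f)$. Then (7) follows from (25). The remainder is
$$u_{f'}-u_f-\mathcal G'(f)(f'-f)=-\mathcal L_f^{-1}\big((f'-f)(u_{f'}-u_f)\big).\tag{27}$$
By (26), $\|u_{f'}-u_f\|_{L^\infty}\lesssim\|f'-f\|$, and (8) follows.

*Approximation.* Given $f\in\mathcal X$, smooth it with the Neumann heat semigroup, which preserves $\mathcal X$. Then take a convex combination with the constant $M/2$. This produces smooth functions arbitrarily close to $f$ that satisfy all the constraints strictly. Their projections $\Pi_D$ converge in $H^s$ and so eventually lie in $\mathcal X$. This completes the verification of Assumption 2.1.

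Next fix $r$ with $\max(1,d/2)<rd<b$. Summing over dyadic blocks gives $\|f^\dagger-\Pi_xf^\dagger\|_r\le C_\Theta x^{r-b/d}$. Since $H^{rd}\subset L^\infty\cap H^1$, condition 1 of Definition 2.1 holds if $M_1>M$.

*Cone condition.* By (27), (25) and (24), the left side of (11) is $\lesssim\|f-f^\dagger\|\,\|w\|$. The set $\mathcal X$ is compact in $L^2$, and $\mathcal G$ is continuous on it and injective by (26). Hence $\|f-f^\dagger\|\to0$ uniformly as $\|w\|\to0$, and (11) holds for small $\rho$.

*No spurious stationary points.* Let $c_0=\min u_M/\max g$. For $f\in\mathcal X$ define the functions
$$\mu=c_0\,u_{f^\dagger}/u_f,\qquad v=(1-\mu)f+\mu f^\dagger .$$
Then $c_0^2\le\mu\le1$, and $\|\nabla\mu\|\le C_1$ with $C_1$ independent of $M_1$. Therefore $0\le v\le M$ and
$$\|\nabla v\|\le(1-c_0^2)M_1+M+MC_1\le M_1,$$
provided that $M_1\ge M(1+C_1)/c_0^2$. So $v\in\mathcal X$. By (26),
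$$\mathcal G'(f)(v-f)=-c_0\,\mathcal L_f^{-1}\big((f^\dagger-f)u_{f^\dagger}\big)=c_0(u_{f^\dagger}-u_f)=-c_0w .$$
The left side of (12) thus equals $-c_0\|w\|^2$, which proves condition 3.

Theorem 2.1 now applies. Since $\mathcal X$ is bounded, the complement of $\Omega_n$ contributes $o(n^{-1})$ to the risk. ∎

**Remark 4.1.** The theorem covers strongly non-linear situations. For $f=0$ and $f^\dagger=M/2$, the misfit $\|w\|$ stays bounded as $M\to\infty$, whereas $\|\mathcal G'(0)f^\dagger\|$ grows linearly in $M$. The cone condition can therefore fail at the starting point by an arbitrarily large factor.

**Remark 4.2.** The constraint acts only during the transient. The proof of Lemma 2.5 bounds $q_{k-1}(\tilde m_k-v)$, so the first term of (19) may be taken at $\tilde m_k$ when $k>k_0$. Interpolating in (13) then gives $\|\tilde m_k-f^\dagger\|_r\le C_\Theta N_k^{r-b/d}$ for $k_0<k\le\hat k$. Hence $\tilde m_k\in\mathcal X$ from a time independent of $n$ until the filter stops.

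### 4.2 A Semilinear Source Problem

Let $\psi\in C^2(\mathbb R)$ satisfy $0\le\psi'\le M$ and $|\psi''|\le M$, with $M$ arbitrary. Let $\mathcal G(\theta)\in W$ be the solution of
$$-\tfrac12\Delta u+\psi(u)=\theta\ \text{ in }\mathcal O,\qquad u=0\ \text{ on }\partial\mathcal O .$$

**Theorem 4.2.** *With $\mathcal X=L^2(\mathcal O)$, Assumption 2.1 holds and $S^{b/d}(R)$ is admissible for all $0<b<s$ and all $R$. Theorem 2.1 and Corollary 2.1 therefore hold for the unconstrained filter, with $\epsilon_n=n^{-b/(2b+4+d)}$.*

*Proof.* Let $u=\mathcal G(\theta)$ and $y=\mathcal G(\theta')-u$. Put $V=\psi'(u)$ and $\bar V=\int_0^1\psi'(u+ty)\,dt$. Then $\mathcal L_{\bar V}y=\theta'-\theta$, so $\|y\|_W\lesssim\|\theta'-\theta\|$. With $\mathcal G'(\theta)=\mathcal L_V^{-1}$, condition (7) is (25). Moreover,
$$y-\mathcal G'(\theta)(\theta'-\theta)=\mathcal L_V^{-1}\big((V-\bar V)y\big),\qquad|(V-\bar V)y|\le M\min(y^2,|y|).$$
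The $W$-norm of this remainder is $\lesssim\|y\|_{L^\infty}^2\lesssim\|\theta'-\theta\|^2$, which is (8). By (24) and (25) its $L^2$-norm is $\lesssim\|y\|^2$, which gives (11).

For $\theta'=\theta^\dagger$ take $v=\theta^\dagger+(V-\bar V)y$. Then $\|v\|\le R+M\|w\|$ and $\mathcal G'(\theta)(v-\theta)=y=-w$, which gives (12). The remaining conditions are trivial for $\mathcal X=L^2$. ∎

### 4.3 Optimality of the rate

**Proposition 4.1.** *In both examples, let $R$ and $n$ be large. There is $c>0$, independent of $n$, such that every estimator $\hat\theta$ satisfies*
$$\sup_{\theta^\dagger\in\Theta}\mathbb P\big(\|\hat\theta-\theta^\dagger\|\ge c\,\epsilon_n\big)\ge c .$$

*Proof.* This is the usual hypercube argument. Let $\beta=b/d$ and $x=\lceil N_*\rceil$. Consider the points
$$\theta_c+x^{-\beta-1/2}\sum_{x<i\le2x}\pm e_i,$$
with $\theta_c=M/2$ in the first example and $\theta_c=0$ in the second. The perturbations lie in $S^\beta(2^\beta)$ and tend to zero in $\|\cdot\|_r$ for $r<\beta$, so these points lie in $\Theta$. By (9) and (6), neighbouring points have Kullback–Leibler divergence at most $Cnx^{-2\beta-2p-1}\le C$.

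Estimate the signs by those of $\langle\hat\theta-\theta_c,e_i\rangle$. By A.3, at some point of the cube the expected fraction of wrong signs is bounded below. A fixed fraction is therefore wrong with probability bounded away from zero. Each wrong sign adds at least $x^{-2\beta-1}$ to the squared error. ∎

## 5 Conclusion

For the class of problems studied here, the early stopped EnKBF needs neither a linearising transformation nor a warm start. It collapses slowly enough to leave every region without stationary points. After that it behaves, up to constants, like the conjugate Gaussian procedure for a linear problem.

The result has limits.

- The thresholds $\sigma_0$, $\eta_0$, $\kappa_0$ and $n_0$ given by the proof are not practical values.
- We use the deterministic initial ensemble (2) rather than independent prior draws, and we require $\beta<a$.
- In the Schrödinger problem we use a known bound $M$ and the projection (4), instead of the parametrisation $f=e^\theta$ of the experiments in [22].
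- We do not claim that $\hat\pi_n$ is close to the exact non-Gaussian posterior.
- Darcy flow in dimension $d\ge2$ is not covered.

## A Appendix

The following standard results are used in Section 4. Here $\mathcal O\subset\mathbb R^d$ is a bounded smooth domain.

**A.1 Sobolev spaces** ([5], [15]). The singular values of the embedding $H^s(\mathcal O)\to L^2(\mathcal O)$ are of order $i^{-s/d}$. For $0\le t\le1$ we have $[L^2,H^s]_t=H^{ts}$ and $\|y\|_{H^{ts}}\lesssim\|y\|^{1-t}\|y\|_{H^s}^t$. The space $H^r$ embeds in $C(\overline{\mathcal O})$ for $r>d/2$. For $d\le3$, the space $H^2$ is an algebra, and $\|1/u\|_{H^2}$ is bounded in terms of $\|u\|_{H^2}$ and $\min u>0$.

**A.2 Elliptic equations** ([5], [7], [15]).

- The Dirichlet eigenvalues of $-\Delta$ are of order $i^{2/d}$.
- For integers $r\ge0$, the map $\Delta:H^{r+2}\cap H_0^1\to H^r$ is an isomorphism.
- For bounded $V\ge0$, the operator $-\frac12\Delta+V$ satisfies the weak and strong maximum principles.
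- If $\psi$ is Lipschitz and non-decreasing, then $-\frac12\Delta u+\psi(u)=\theta$ has a unique solution in $H^2\cap H_0^1$ for each $\theta\in L^2$, namely the minimiser of the associated strictly convex energy.

**A.3 Assouad's lemma** ([23], Theorem 2.12). Let $(\mathbb P_\varepsilon)$ be probability measures indexed by $\varepsilon\in\{-1,1\}^x$. Suppose that their Kullback–Leibler divergence is at most $K$ whenever two indices differ in exactly one coordinate. Then for every estimator $\hat\varepsilon$,
$$\max_\varepsilon\ \mathbb E_\varepsilon\,\#\{i:\hat\varepsilon_i\ne\varepsilon_i\}\ge xe^{-K}/4 .$$
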